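# A Single-Norm Proof of Convergence for the Unknown Input Multi-Observer of LTI Systems under Actuator Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the multi-observer estimator of Yang, Murguia, Kuijper, and Nešić for discrete-time Linear Time Invariant (LTI) systems. Their theorem gives exponential convergence under arbitrarily large attacks on a fixed set of at most $q<p/2$ of the $p$ actuators. It requires stable Unknown Input Observers (UIOs), started from a common estimate, for all sets of $q$ and of $2q$ actuators. We give a simpler proof. The error norm of one attack-free observer, plus twice its consistency measure, is a norm of the state of a single stable linear system. This norm dominates the estimation error and equals it initially, which proves the theorem. An example shows that the domination is tight.

## I. Introduction

A controller that reaches its actuators through a network cannot be sure that the commands it sends are the ones applied. Incidents such as Stuxnet have made this a practical concern. They motivate state estimators whose accuracy does not depend on the size of the injected signals.

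For sensor attacks on linear systems, Fawzi, Tabuada, and Diggavi [1] characterize how many corrupted channels can be tolerated. Chong, Wakaiki, and Hespanha [2] run a bank of observers and select the estimate with the smallest consistency measure. In [3], Yang, Murguia, Kuijper, and Nešić adapt this rule to actuator attacks using Unknown Input Observers (UIOs). Their main result, [3, Theorem 1], is the subject of this note.

The proof in [3] starts from exponential bounds for several attack-free observers and merges them into a bound for a consistency measure. It then bounds a further observer, which changes with time, and merges the constants again. The same pattern appears for combined sensor and actuator attacks in [4] and for nonlinear systems in [5], [6]. The 2026 paper [7] refers to [6] for this step. We know of no simpler published proof.

In this manuscript, we use the consistency measure to build a *norm*, so that it never has to be estimated. The setting is that of [3]: a fixed set of at most $q<p/2$ attacked actuators, and a bank of stable UIOs with a common initial estimate. Fix a set $J$ of $q$ actuators containing the attacked ones, with observer error $e_J$ and consistency measure $\pi_J$. The errors of the observers indexed by $J$ and its supersets form one autonomous stable linear system, and $|e_J|+2\pi_J$ is a norm of its state. Such a system decays exponentially in every norm. It therefore suffices to check that this norm dominates the error of the selected estimate and equals it at time zero.

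The domination step uses a familiar idea. For a different estimator, Nakahira and Mo [8, Section V] compare their output with an attack-free local estimate, and compare two local estimates through their common sensors. In statistics, candidates are compared through a shared auxiliary estimate by Goldenshluger and Lepski [9], and through intersecting balls by Hsu and Sabato [10, Section 3.2], who build on Nemirovsky and Yudin. Our contribution is the choice of norm, which removes the rest of the argument. The estimator and the convergence theorem belong to [3].

Section II fixes notation and recalls the one external fact we need. Section III contains the estimator, the proof, and an example. Section IV concludes.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\operatorname{supp}(v)$ for the set of indices of the nonzero entries of $v$, and $x^+$ for $x(k+1)$. An *$m$-set* is a subset of $\{1,\ldots,p\}$ with exactly $m$ elements. The spectral radius of a square matrix $N$ is $\rho(N)$, and $N$ is *Schur* if $\rho(N)<1$.

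### B. Schur Matrices

If $\rho(N)<\lambda$, then $(N/\lambda)^k\to0$ [11, Theorem 5.6.12], so this sequence is bounded in every operator norm. Hence, for *any* vector norm $\|\cdot\|$, there is $c>0$ such that

$$\|N^k\xi\|\le c\lambda^k\|\xi\|\qquad\text{for all }\xi\text{ and all }k\ge0. \tag{1}$$

## III. Unknown Input Observer-Based Estimator

The plant is

$$x^+=Ax+B(u+a),\qquad y=Cx, \tag{2}$$

where $x\in\mathbb R^n$ is the state, $y\in\mathbb R^{n_y}$ the output, $u\in\mathbb R^p$ the known input, and $a\in\mathbb R^p$ the attack. The columns of $B$ are $b_1,\ldots,b_p$. No bound on $a$ is imposed. Let $q$ be an integer with $0<2q<p$.

**Assumption 1.** *There is a fixed, unknown set $W$ of at most $q$ actuators such that $\operatorname{supp}(a(k))\subseteq W$ for all $k\ge0$.*

### A. Partial Unknown Input Observers

For every $q$-set and every $2q$-set $K$, the bank contains an observer

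$$z_K^+=N_Kz_K+T_KBu+L_Ky,\qquad \hat x_K=z_K+E_Ky. \tag{3}$$

As in [3], all observers start from the same estimate $\hat x(0)$; that is, $z_K(0)=\hat x(0)-E_Ky(0)$. Put $P_K:=I-E_KC$.

**Assumption 2.** *For every $K$ in the bank, $N_K$ is Schur and*

$$N_KP_K+L_KC=P_KA,\qquad T_KB=P_KB,\qquad P_Kb_i=0\ \ (i\in K). \tag{4}$$

These are the design equations in condition $(\mathrm c_4)$ of [3]. The rank, detectability, and stabilizability conditions imposed there, and the maximality of $q$, will not be needed. Thus the hypotheses of [3, Theorem 1] imply Assumptions 1 and 2.

The error of observer $K$ is $e_K:=\hat x_K-x=z_K-P_Kx$. By (2)–(4),

$$
\begin{aligned}
e_K^+&=N_Kz_K+(L_KC-P_KA)x+(T_K-P_K)Bu-P_KBa\\
&=N_Ke_K-P_KBa,
\end{aligned}\tag{5}
$$

and $P_KBa=0$ whenever $K\supseteq W$.

### B. Multi-Observer Estimator

Below, $J$ always denotes a $q$-set and $S$ a $2q$-set. The estimator of [3] is

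$$
\pi_J(k):=\max_{S\supset J}|\hat x_J(k)-\hat x_S(k)|,\qquad
\sigma(k)\in\operatorname*{arg\,min}_J\pi_J(k),\qquad
\hat x(k):=\hat x_{\sigma(k)}(k), \tag{6}
$$

with ties broken arbitrarily. Its error is $e:=\hat x-x$.

**Theorem 1** ([3, Theorem 1]). *Let Assumptions 1 and 2 hold for the plant (2) and the commonly initialized observers (3), and let $\max_K\rho(N_K)<\bar\lambda<1$. Then there is $\bar c>0$, depending only on $\bar\lambda$ and the matrices $N_K$, such that the estimator (6) satisfies*

$$|e(k)|\le\bar c\,\bar\lambda^k|e(0)|$$

*for all $k\ge0$, all $x(0)$ and $\hat x(0)$, all inputs, and all attacks allowed by Assumption 1.*

***Proof:*** Fix a $q$-set $J\supseteq W$, and stack $e_J$ and all $e_S$ with $S\supset J$ into one vector $\xi$. By (5), $\xi^+=N\xi$, where $N$ is block diagonal with blocks $N_J$ and $N_S$, so $\rho(N)<\bar\lambda$. On the space of such stacked vectors, define

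$$\|\xi\|:=|e_J|+2\max_{S\supset J}|e_J-e_S|.$$

This is a norm: it is built from seminorms by sums and maxima, and it vanishes only when every block is zero. Along solutions it equals $|e_J|+2\pi_J$, and the common initialization gives $\|\xi(0)\|=|e(0)|$.

At any time, $J\cup\sigma$ has at most $2q$ elements, so it lies in some $2q$-set $S$. Since $\pi_\sigma\le\pi_J$,

$$|e|\le|e_J|+|\hat x_J-\hat x_S|+|\hat x_S-\hat x_\sigma|\le|e_J|+\pi_J+\pi_\sigma\le\|\xi\|. \tag{7}$$

By (1), $|e(k)|\le\|N^k\xi(0)\|\le c\bar\lambda^k|e(0)|$. Take $\bar c$ to be the largest $c$ over the finitely many $J$. $\blacksquare$

**Remark 1.** The proof in [3] uses three separate observer estimates, an intermediate decay estimate for $\pi_J$, and five pairs of constants. Here, one application of (1) replaces all of them. The two lemmas of [3] correspond to the choices of $J$ and $S$ above. The time-varying set $S$ occurs only inside (7), an inequality that holds whichever actuators are attacked, so no constant is attached to it. The argument does rely on linear error dynamics, and it does not cover the nonlinear observers of [5]–[7].

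**Remark 2.** The proof in [3] also exhibits a factor $3$, which is not part of the statement of its theorem. This factor remains available. With $J$ and $S$ as above, passing from $x$ directly to $\hat x_S$, as in [3], gives

$$|e(k)|\le|e_S(k)|+\pi_J(k)\le3\max_{K\supseteq J}|N_K^k|\,|e(0)|. \tag{8}$$

The following example is not needed for Theorem 1. It shows that the coefficients in (7) and (8) cannot be lowered in general.

**Example 1:** Let $n=p=3$, $q=1$, $W=\{1\}$, and

$$A=0,\quad B=I,\quad C=\begin{bmatrix}1&-1&0\\0&1&-1\end{bmatrix},\quad v=\begin{bmatrix}1\\1\\1\end{bmatrix},\quad w=\begin{bmatrix}1\\-1\\0\end{bmatrix}.$$

Any two columns of $C$ are independent, and $v$ spans $\ker C$. For each $K$, set $P_K=vb_i^\top$, where $i$ is the smallest index outside $K$. Since $(I-P_K)v=0$, there is $E_K$ with $E_KC=I-P_K$.

Fix $\alpha\in\mathbb R$. Take $T_K=P_K$ and $L_K=0$ for all $K$, and

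$$N_{\{1\}}=\alpha vw^\top,\qquad N_K=(\alpha+1)vw^\top\quad(K\ne\{1\}).$$

Because $w^\top v=0$, we have $N_K^2=0$ and $N_KP_K=0$. Hence Assumption 2 holds.

Let $e(0)=w/2$ and $a(0)=-tb_1$ with $0<t<1$. At $k=1$, equation (5) gives

$$e_{\{1\}}=\alpha v,\qquad e_{\{1,2\}}=e_{\{1,3\}}=(\alpha+1)v,\qquad e_{\{2\}}=e_{\{3\}}=e_{\{2,3\}}=(\alpha+1+t)v.$$

Thus $\pi_{\{1\}}=|v|$ and $\pi_{\{2\}}=\pi_{\{3\}}=t|v|$. The estimator selects a corrupted observer, and $e(1)=(\alpha+1+t)v$. Now let $t\to1$.

- For every $\alpha\ge0$, $|e(1)|$ tends to $(\alpha+2)|v|=|e_{\{1\}}(1)|+2\pi_{\{1\}}(1)$, which is the right-hand side of (7).
- For $\alpha=-1/2$, every $K$ has $|N_K|\,|e(0)|=|v|/2$, and $|e(1)|$ tends to $3|v|/2$, which is the right-hand side of (8).

## IV. Conclusion

We have reproved the convergence theorem of [3] under hypotheses implied by the original ones. With a fixed set of at most $q<p/2$ attacked actuators and a commonly initialized bank of stable UIOs, the error of the switching estimator is dominated by a norm of the state of one Schur system, with equality at time zero. The constants in the theorem are the decay constants of that system in that norm.
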